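# DEPTH SEPARATION FOR SIGMOIDAL NEURAL NETWORKS WITHOUT POLYNOMIAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deshpande, Goyal and Karmalkar showed that, under a large class of input distributions, a depth-2 sigmoidal neural network with polynomially bounded weights needs exponential width to approximate $\sin(\pi N\|\mathbf x\|^2)$ in $L_2$-norm, for a suitable polynomially large $N$. Their proof approximates the network by a low-degree polynomial and then counts sign changes.

We give a shorter, self-contained proof that needs neither step. The sigmoid is bounded by 1 on a strip around the real axis, and one contour shift then shows that the network is almost orthogonal to the target. This proves the full theorem with explicit constants and a slightly stronger conclusion.

## 1 INTRODUCTION

Depth-2 sigmoidal networks can approximate every continuous function on a compact set (Cybenko, 1989), but they may have to be very large to do so. A depth separation result makes this precise. It gives a function that a small depth-3 network approximates and that no depth-2 network of comparable size does.

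Eldan & Shamir (2016) proved such a result in $L_2$-norm, for an input distribution designed for their Fourier-analytic argument. Daniely (2017) proved one for the uniform distribution on a product of two spheres, using spherical harmonics. Both results allow general activation functions, and both are tied to one distribution.

Deshpande et al. (2018) made the opposite trade. They considered only sigmoids with bounded weights, and obtained a separation for every density on the unit ball that is roughly uniform along line segments in a region of substantial mass. Their proof has five steps:

1. Bound the Chebyshev coefficients of a sigmoid, by a lemma quoted from Shalev-Shwartz et al. (2011).
2. Truncate and add these expansions to approximate the network by a polynomial.
3. Restrict to parallel lines, on which the target is $\sin(\pi Nt^2+\theta)$.
4. Count sign changes in the variable $s=t^2$, following Daniely (2017), and transfer the estimate back to $t$. The transfer is only sketched there.
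5. Return from the polynomial to the network by the triangle inequality.

We know of no other proof of their theorem. Steps 1 and 2 can be replaced by an appeal to Bernstein's approximation theorem, as in Attali (2026), but the polynomials and the sign count remain. Appendix D describes further related work.

## 2 OUR RESULTS

We reprove the main theorem of Deshpande et al. (2018). We keep their restriction to parallel lines and replace the other four steps by one estimate on an interval, Proposition 2. The only results used without proof are Cauchy's integral theorem, Fubini's theorem and the value of the Gaussian integral.

The idea is as follows. On a line, let $f$ be the network and $g$ the target, so that $g$ is the imaginary part of $E(t)=e^{i(\pi Nt^2+\theta)}$. Then
$$(g-f)^2\ \ge\ g^2-2fg\ =\ \tfrac12-\tfrac12\operatorname{Re}(E^2)-2\operatorname{Im}(fE).$$
Moving from $t>0$ to $t+iy$, for small $y>0$, multiplies $|E|$ by $e^{-2\pi Nty}$, while every neuron stays bounded by 1. So the last two terms have tiny averages against a narrow Gaussian, and only the $\tfrac12$ survives.

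The ingredients are classical. Analyticity of the sigmoid underlies the estimate of Shalev-Shwartz et al. (2011), and Attali (2026, Remark 4.4) records that networks of this kind are holomorphic on a strip. Shifting a contour under a Gaussian window is the standard way to show that the FBI (Fourier–Bros–Iagolnitzer) transform of an analytic function decays exponentially; see Hitrik & Sjöstrand (2015) for that theory. Bounding a squared error through a correlation appears in Daniely (2017). Our contribution is to combine these into a direct proof of the theorem.

## 3 $L_2$-SEPARATION OF DEPTH 2 FROM DEPTH 3 FOR GENERAL INPUT DISTRIBUTIONS

Let $\mathbb B^d$ be the unit ball of $\mathbb R^d$, and let $\sigma(z)=1/(1+e^{-z})$. Logarithms are natural. A depth-2 sigmoidal network of width $n\ge1$ computes
$$F(\mathbf x)=a_0+\sum_{j=1}^n a_j\,\sigma(\langle\mathbf w_j,\mathbf x\rangle+b_j).$$
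Its weights are *bounded by $B$* if all $|a_j|$ and $\|\mathbf w_j\|$ are at most $B$. The biases $b_j$ are arbitrary real numbers. It *$\delta$-approximates* $G$ under a density $\mu$ if $\int(G-F)^2\mu\le\delta$.

For a line segment $S$, write $\bar\mu_S$ for the mean value of $\mu$ along $S$. Given $0<\alpha\le1\le\beta$, we call $\mu$ *$(\alpha,\beta)$-uniform on $S$* if $\alpha\bar\mu_S\le\mu\le\beta\bar\mu_S$ on $S$. Equivalently, the probability density induced on $S$ lies between $\alpha$ and $\beta$ times the uniform one.

The following is Theorem 1 of Deshpande et al. (2018), with explicit constants in place of their $\ll$ and $\gg$. As an example, the uniform density on $\mathbb B^d$ satisfies its hypotheses with $C=\mathbb B^d$, $r=1/(2d)$, $\alpha=\beta=1$ and $\gamma=1/2$.

**Theorem 1.** *Let $G(\mathbf x)=\sin(\pi N\|\mathbf x\|^2)$, and let $\mu$ be a probability density on $\mathbb B^d$. Suppose that $C\subseteq\mathbb B^d$ and $r,\gamma>0$ satisfy:*

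- *the set $C'=\{\mathbf x:\mathbb B(\mathbf x,r)\subseteq C\}$ has mass $\int_{C'}\mu\ge\gamma$;*
- *$\mu$ is $(\alpha,\beta)$-uniform on every segment in $C$ of length at least $r$.*

*Let $F$ be a depth-2 sigmoidal network of width $n$ with weights bounded by $B\ge1$. If $0<\delta<\alpha\gamma/(3\beta)$ and $N\ge220\,(B/r^2)\log(nB^2/\delta)$, then*
$$\int_{\mathbb B^d}(G(\mathbf x)-F(\mathbf x))^2\,\mu(\mathbf x)\,d\mathbf x\ \ge\ \frac{\alpha\gamma}{3}\ >\ \delta .$$
*Hence $N=\mathrm{poly}(d)$ suffices when $n=2^d$, both $B$ and $1/r$ are $\mathrm{poly}(d)$, and $\alpha,\beta,\gamma,\delta$ are constants.*

**Remark.** The proof gives a slightly better weight-width trade-off. For any $B>0$ with $\|\mathbf w_j\|\le B$ for all $j$, the error is at least $\alpha\gamma/3$ as soon as
$$N\ \ge\ \Big(\frac{3B}{r}+\frac{41}{r^2}\Big)\log(108M),\qquad\text{where } M=\max\Big\{1,\ \sum_{j=0}^n|a_j|\Big\}. \tag{1}$$
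So the output weights may be exponentially large. The upper bound $\beta$ on the density is not needed, and the lower bound is used only on segments parallel to one axis.

**Remark.** A convention such as $B\ge1$ is implicit in the original statement, which fails as $B\to0$. Indeed, take $d=N=1$ and $\mu$ uniform on $C=[-2r,2r]$. For any $\delta$, the zero network $\delta$-approximates $G$ once $r$ is small. Yet $(B/r^2)\log(nB^2/\delta)\to0$ when $B\to0$ and $n=\lceil B^{-2}\rceil$. Condition (1) covers small $B$ as well.

The separation between depths 2 and 3 follows from two facts. By Theorem 1, for a suitable $N=\mathrm{poly}(d)$, every depth-2 network of width at most $2^d$ with weights bounded by a given polynomial has error at least $\alpha\gamma/3$. By Proposition 3 in Appendix C, a depth-3 network of polynomial width and weights approximates the same $G$ uniformly, and hence under every $\mu$.

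## REFERENCES

Jean-Gabriel Attali. Analytic regularity and approximation limits of coefficient-constrained shallow networks. arXiv:2601.04914, 2026.

Cynthia Bortolotto, Francisco Ganacim, and Roberto I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.

George Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2(4):303–314, 1989.

Amit Daniely. Depth separation for neural networks. In *COLT*, pp. 690–696, 2017.

Chen Debao. Degree of approximation by superpositions of a sigmoidal function. *Approximation Theory and its Applications*, 9(3):17–28, 1993.

Amit Deshpande, Navin Goyal, and Sushrut Karmalkar. Depth separation and weight-width trade-offs for sigmoidal neural networks. In *ICLR Workshop Track*, 2018.

Ronen Eldan and Ohad Shamir. The power of depth for feedforward neural networks. In *COLT*, pp. 907–940, 2016.

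Michael Hitrik and Johannes Sjöstrand. Two minicourses on analytic microlocal analysis. arXiv:1508.00649, 2015.

Itay Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

Shai Shalev-Shwartz, Ohad Shamir, and Karthik Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40(6):1623–1646, 2011.

Matus Telgarsky. Benefits of depth in neural networks. In *COLT*, pp. 1517–1539, 2016.

Zhi-Qin John Xu, Yaoyu Zhang, Tao Luo, Yanyang Xiao, and Zheng Ma. Frequency principle: Fourier analysis sheds light on deep neural networks. arXiv:1901.06523, 2019.

## A PROOF OF THEOREM 1

*Proof.* The hypotheses imply (1). Indeed, $r\le1\le B$ gives $3B/r+41/r^2\le44B/r^2$, and $\delta<1/3$ gives $108M\le216nB\le(nB^2/\delta)^5$.

Write $\mathbf x=(t,\mathbf u)\in\mathbb R\times\mathbb R^{d-1}$, and extend $\mu$ by zero outside $\mathbb B^d$. Fix $\mathbf u$ and an interval $I=(lr,(l+1)r)$ with $l\in\mathbb Z$. We claim that
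$$\int_I (G-F)^2(t,\mathbf u)\,\mu(t,\mathbf u)\,dt\ \ge\ \frac\alpha3\int_I\mathbf 1_{C'}(t,\mathbf u)\,\mu(t,\mathbf u)\,dt. \tag{2}$$
If the segment $S=I\times\{\mathbf u\}$ misses $C'$, the right side is zero. Otherwise $S$ and its endpoints lie in $C$, so $\mu\ge\alpha\bar\mu_S$ on $S$. Proposition 2 below, with $\theta=\pi N\|\mathbf u\|^2$, then shows that the left side is at least $\alpha\bar\mu_S\cdot r/3=\frac\alpha3\int_I\mu(t,\mathbf u)\,dt$. This proves (2).

Summing (2) over $l$ and integrating over $\mathbf u$ gives
$$\int(G-F)^2\mu\ \ge\ \frac\alpha3\int_{C'}\mu\ \ge\ \frac{\alpha\gamma}3\ >\ \delta.\qquad\square$$

## B SIGMOIDAL NEURAL NETWORKS ON AN INTERVAL

**Proposition 2.** *Let $f(t)=a_0+\sum_{j=1}^na_j\sigma(w_jt+b_j)$ and $g(t)=\sin(\pi Nt^2+\theta)$, where all parameters are real, $|w_j|\le B$, and $N$ satisfies (1). Then for every open interval $I$ of length $r$ that does not contain $0$,*
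$$\int_I(g-f)^2\,dt\ \ge\ r/3.$$

*Proof.* Replacing $t$ by $-t$ if necessary, assume $I\subset(0,\infty)$. Put
$$\rho=r/8,\qquad y=\frac1{B+16/r},\qquad \eta=e^{-\pi N\rho y}.$$
Then $y\le1/B$ and $y\le\rho/2$, and (1) gives $\eta\le1/(108M)$. Let $E(z)=e^{i(\pi Nz^2+\theta)}$ and $\phi(z)=\sqrt N e^{-\pi Nz^2}$, so that $\int_{\mathbb R}\phi=1$. Fix $c\in I$ at distance at least $\rho$ from both endpoints. In particular, $c\ge\rho\ge2y$.

*The contour shift.* If $|\operatorname{Im}z|<\pi/2$, then $\operatorname{Re}e^{-z}>0$, so $|\sigma(z)|\le1$. Hence $f$ is holomorphic and $|f|\le M$ on a neighbourhood of the strip $0\le\operatorname{Im}z\le y$.

For $k\in\{1,2\}$ and real $t$, completing the square gives
$$\begin{aligned}
\big|E(t+iy)^k\,\phi(t+iy-c)\big|&=\sqrt N\,e^{-\pi N[\,2kty+(t-c)^2-y^2\,]}\\
&=\phi(t-c+ky)\,e^{-\pi Ny[\,2kc-(k^2+1)y\,]}\\
&\le\eta\,\phi(t-c+ky),
\end{aligned}$$
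because $2c-2y$ and $4c-5y$ are both at least $c\ge\rho$. In the two integrals below, the integrands have Gaussian decay as $|\operatorname{Re}z|\to\infty$, uniformly in the strip. So Cauchy's theorem lets us move the line of integration from $\mathbb R$ to $\mathbb R+iy$, and we get
$$\Big|\int_{\mathbb R}E(t)^2\,\phi(t-c)\,dt\Big|\le\eta,\qquad\Big|\int_{\mathbb R}f(t)E(t)\,\phi(t-c)\,dt\Big|\le M\eta .$$
On the real line, define $q=g^2-2fg=\frac12-\frac12\operatorname{Re}(E^2)-2\operatorname{Im}(fE)$. Since $M\ge1$, these two bounds yield
$$\int_{\mathbb R}q(t)\,\phi(t-c)\,dt\ \ge\ \tfrac12-3M\eta. \tag{3}$$

*Restriction to $I$.* For $s\ge0$ we have $\phi(\rho+s)\le e^{-\pi N\rho^2}\phi(s)\le\eta\,\phi(s)$. So $\phi(t-c)$ has mass at most $\eta$ outside $I$. Since $|q|\le3M$ and $(g-f)^2\ge q$, inequality (3) gives
$$\int_I(g(t)-f(t))^2\,\phi(t-c)\,dt\ \ge\ \tfrac12-6M\eta\ \ge\ \tfrac49 .$$
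The allowed points $c$ fill an interval of length $3r/4$. Integrating over them and using $\int_{\mathbb R}\phi(t-c)\,dc=1$, we obtain $\int_I(g-f)^2\,dt\ge\frac{3r}4\cdot\frac49=\frac r3$. $\square$

This completes the proof of Theorem 1.

## C $L_\infty$-APPROXIMATION BY DEPTH-3 NEURAL NETWORKS

This section is not used in Theorem 1. It supplies the other half of the separation. The construction is that of Daniely (2017) and Deshpande et al. (2018), with the standard univariate step (see Debao, 1993) written out.

**Proposition 3.** *For $N\ge1$ and $0<\epsilon\le1$, some sigmoidal network with two hidden layers is within $\epsilon$ of $\sin(\pi N\|\mathbf x\|^2)$ everywhere on $\mathbb B^d$, and has width, weights and biases $O(Nd^2/\epsilon)$.*

*Proof.* Let $m=\lceil80Nd/\epsilon\rceil$ and $t_j=-2+j/m$. For an $L$-Lipschitz function $h$ on $[-2,2]$, put
$$\tilde h(t)=h(-2)+\sum_{j=1}^{4m}\big(h(t_j)-h(t_{j-1})\big)\,\sigma(m(t-t_j)).$$
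Let $t\in[-2,2]$. If $\sigma(s)$ is replaced by $\mathbf 1_{s\ge0}$, the sum telescopes to a value within $L/m$ of $h(t)$. Since $|\sigma(s)-\mathbf 1_{s\ge0}|\le e^{-|s|}$, the replacement changes the sum by at most $(2L/m)\sum_{k\ge0}e^{-k}\le4L/m$. Hence $|\tilde h-h|\le5L/m$ on $[-2,2]$.

Apply this to $h_1(t)=t^2$ and $h_2(t)=\sin(\pi Nt)$. On $\mathbb B^d$, the function $Q(\mathbf x)=\sum_{k=1}^d\tilde h_1(x_k)$ is within $20d/m$ of $\|\mathbf x\|^2$, so it takes values in $[-2,2]$. Therefore
$$\big|\tilde h_2(Q(\mathbf x))-\sin(\pi N\|\mathbf x\|^2)\big|\ \le\ \frac{5\pi N}m+\frac{20\pi Nd}m\ \le\ \epsilon .$$
The network $\tilde h_2\circ Q$ has hidden layers of sizes $4md$ and $4m$, and all its parameters are $O(md)$. $\square$

## D OTHER RELATED WORK

Xu et al. (2019) use the exponential decay of the Fourier transform of a tanh neuron to explain why gradient descent fits low frequencies first. The bound on $\int fE\,\phi$ in Appendix B is a localized form of the same decay.

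Bortolotto et al. (2026) prove a separation for $\sin(4\pi\sqrt d\,\|\mathbf x\|^2)$ under the Gaussian measure, using Hermite expansions and a count of sign changes of polynomials. Their lower bound covers general ridge functions under one distribution, so it is incomparable with Theorem 1.

Telgarsky (2016) separates networks of widely different depths, and Safran (2026) proves an exponential $L_2$ depth hierarchy for ReLU networks. These results place no bound on the weights, and they hold for particular input distributions.
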